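\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,url,geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\X}{\mathcal{S}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\h}{\bar\eta}
\newcommand{\Dn}{\Delta_n}
\newcommand{\eps}{\varepsilon}
\newcommand{\nrm}[1]{\left\Vert #1\right\Vert}
\newcommand{\TV}[1]{\nrm{#1}_{\mathrm{TV}}}
\newcommand{\pred}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\cost}{\operatorname{cost}}

\title{Adaptive Hamming Weights:\\ Talagrand's Inequality under $\eta$-Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
For dependent random variables, the operator norm of the $\eta$-mixing matrix
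controls concentration in every fixed weighted Hamming metric. We show that, up
to a power of $\log n$, it still does so when the weights may depend on the
sample. This removes the square roots from Samson's form of Talagrand's convex
distance inequality. We also construct counterexamples at every mixing rate
$k^{-\gamma}$ with $\gamma<1$. The critical exponent is therefore $1$, whereas
Samson's theorem requires $2$.
\end{abstract}

\section{Introduction}
\subsection{Background}
Let $\P$ be a probability measure on $\X^n$, with $\X$ finite, and let $\Dn$ be
its $\eta$-mixing matrix (\S\ref{sec:not}). Extending \cite{KR}, Kontorovich
\cite[Corollary 3.3]{K} deduced from a linear programming inequality that
\begin{equation}\label{eq:fixed}
\P\{|f-\E f|>t\}\le 2\exp\left(-\frac{t^2}{2\nrm{w}_2^2\nrm{\Dn}_2^2}\right)
\end{equation}
whenever $f$ is $1$-Lipschitz for the metric
$d_w(x,y)=\sum_i w_i\pred{x_i\ne y_i}$. One constant serves all unit vectors
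$w$. May we then choose $w$ after seeing the sample? In other words, does
$\nrm{\Dn}_2$ control Talagrand's convex distance \cite{Tal},
\[
d_T(x,A)=\sup_{w\ge0,\ \nrm{w}_2=1}\ \min_{y\in A}d_w(x,y)\,?
\]

The best general bound we know in terms of these coefficients follows from the
transport inequalities of Samson \cite{Sam}; see also Marton \cite{Mar03}. It reads
\[
\P(A)\,\P\{d_T(X,A)\ge t\}\le\exp\left(-\frac{t^2}{C\nrm{\Gamma_n}_2^2}\right),
\qquad (\Gamma_n)_{ij}=\sqrt{(\Dn)_{ij}}.
\]
The square roots can be very costly. The matrix with entries $1/(n-i)$ above the
diagonal, considered in \cite[\S5.3]{K2}, has $\nrm{\Dn}_2\le3$ by Hardy's
inequality, while $\nrm{\Gamma_n}_2$ has order at least $\sqrt n$, the largest
possible value of $d_T$. Paulin \cite{Pau} and Wintenberger \cite{Win} obtained
Talagrand-type inequalities under other hypotheses, a Dobrushin condition and
quadratic coupling conditions respectively.

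We prove (Corollary~\ref{cor:main}) that every $\P$ satisfies
\begin{equation}\label{eq:main}
\P(A)\,\P\{d_T(X,A)\ge t\}\le
2\exp\left(-\frac{t^2}{C\nrm{\Dn}_2^2\log^6(2n)}\right).
\end{equation}
The exponent of $\nrm{\Dn}_2$ is optimal. We do not know whether the logarithmic
factor is needed.

Suppose in particular that $(\Dn)_{ij}\le(j-i)^{-\gamma}$ for $i<j$. For
$\gamma\ge1$, (\ref{eq:main}) puts any two sets of probability at least $1/4$
within convex distance $O(\log^4n)$; Samson's bound is a power of $n$ for every
$\gamma<2$. For $\gamma<1$, Theorem~\ref{thm:counter} gives two such sets at
convex distance $n^{c(\gamma)}$, under a measure for which all fixed weights
enjoy Gaussian concentration with universal constants.

\subsection{Notational conventions}\label{sec:not}
We write $X_i^j=(X_i,\dots,X_j)$, which is empty if $i>j$, and $yz$ for the
concatenation of words. Conditioning on $X_1^i=y$ is written $\P(\cdot\mid y)$,
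and only words of positive probability are conditioned on. For $i<j\le n$ let
\[
\h_{ij}=\max_{y\in\X^{i-1};\ z,z'\in\X}
\TV{\P(X_j^n\in\cdot\mid yz)-\P(X_j^n\in\cdot\mid yz')},
\]
where $\TV{\tau}=\frac12\sum_x|\tau(x)|$. Put $\h_{ii}=1$, and $\h_{ij}=0$ for
$j>n$. The matrix $\Dn$ is upper triangular with entries $\h_{ij}$. Note that
$\h_{ij}$ is nonincreasing in $j\ge i$. We abbreviate
\[
K=\nrm{\Dn}_2\ge1,\qquad \ell=\log_2(2n)\ge1 .
\]
The letter $C$ denotes universal constants. Unless weights are mentioned,
``Lipschitz'' refers to the unweighted Hamming metric $d$.

\section{Linear programming inequalities}
We use the following definitions.
\begin{enumerate}
\item A \emph{state} at time $i$ is a measure
$\mu=\sum_z\rho(z)\P(\cdot\mid yz)$, where $y\in\X^{i-1}$ and $\rho$ is any
probability distribution on the letters that can follow $y$. Each
$\P(\cdot\mid y)$ is a state. The mixing coefficients of a state are at most
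those of $\P$.
\item A \emph{flow} is a function $J:\X^n\times\X^n\to[0,\infty)$. Its
\emph{divergence} and \emph{cost} are
\[
\dv J(x)=\sum_y\big(J(y,x)-J(x,y)\big),\qquad \cost J=\sum_{x,y}J(x,y)d(x,y).
\]
\item The \emph{load} of $J$ on coordinate $k$ is
\[
\Lambda^J_k(x)=\sum_y\big(J(x,y)+J(y,x)\big)\pred{x_k\ne y_k},
\]
so that $\sum_{k,x}\Lambda_k^J(x)=2\cost J$. We say that $J$ \emph{changes}
coordinate $k$ if $\Lambda_k^J\not\equiv0$.
\item A \emph{plan} for a signed measure $\kappa$ of total mass zero is a flow
whose marginals are the negative and positive parts of $\kappa$. It has
divergence $\kappa$ and satisfies $\Lambda_k^J\le|\kappa|$. By Kantorovich
duality, the least cost of a plan is the maximum of $\sum_x\kappa(x)f(x)$ over
$1$-Lipschitz $f$.
\end{enumerate}
Besides (\ref{eq:fixed}), we need the $\Phi$-$\Psi$ inequality
\cite[Theorem 2.2]{K} in the following form. If $U,U'$ are random words of
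length $m$ and $f$ is $1$-Lipschitz, then
\begin{equation}\label{eq:phipsi}
|\E f(U)-\E f(U')|\le\sum_{k=1}^m
\TV{\operatorname{Law}(U_k^m)-\operatorname{Law}({U'}_k^m)}.
\end{equation}

Our aim in this section is to prove

\begin{thm}\label{thm:flow}
Let $\mu$ be a state, let $1\le b\le n$, and let $u$ be a function of $x_1^b$
with $|u|\le1$ and $\E_\mu u=0$. There are flows $J',J''$ on the support of
$\mu$ such that $\dv(J'+J'')=u\mu$, the flow $J'$ changes no coordinate after
$b$, and
\[
\sum_{k,x}\frac{\Lambda_k^{J'}(x)^2}{\mu(x)}\le CK^2\ell^4,
\qquad \cost J''\le CK^2\ell^3 .
\]
\end{thm}

\begin{rem}
The first bound is quadratic in the load, and this is what accommodates weights
depending on $x$. The flows are assembled from plans that alter a window of
coordinates and leave the past and the future fixed. Conditioning on the future
does not preserve mixing, and the next two lemmas get around this.
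\end{rem}

In both lemmas, $\mu$ is a state under which $X_1^a$ is constant,
$a<j\le n+1$, and $U=X_{a+1}^{j-1}$, $Z=X_j^n$. Expectations are taken under
$\mu$.

\begin{lem}\label{lem:cut}
Let $f_z$ be a $1$-Lipschitz function of $U$ for each $z$, and let $U'$ be a
copy of $U$ independent of $Z$. Then
$\E f_Z(U)\le\E f_Z(U')+2K^2\ell$.
\end{lem}

\begin{proof}
For fixed $z$ and $a<i<j$, put
$V_i^z=\E[f_z(U)\mid X_1^i]-\E[f_z(U)\mid X_1^{i-1}]$. Then
\[
\E f_Z(U)-\E f_Z(U')=\sum_i\E V_i^Z .
\]
Condition on $X_1^{i-1}$. Each $V_i^z$ is now a function of $X_i$ with mean
zero, and by (\ref{eq:phipsi}) its oscillation is at most
$R_i=\sum_{k=i}^{j-1}\h_{ik}$. The joint law of $(X_i,Z)$ is within total
variation $\h_{ij}$ of the product of its marginals, and the difference of
these two laws has mass zero on each fiber $\{Z=z\}$. Hence
\[
\E V_i^Z\le R_i\h_{ij}\le R_i^2/(j-i),
\]
the second inequality holding because $\h_{ik}\ge\h_{ij}$ for $i\le k<j$.

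If $2^r\le j-i<2^{r+1}$, then $R_i$ is the $i$th entry of $\Dn$ applied to the
indicator vector of $(j-2^{r+1},j)\cap[1,n]$. So these $i$ contribute at most
$2^{-r}\cdot2^{r+1}K^2=2K^2$ in all. There are at most $\ell$ values of $r$.
\end{proof}

\begin{lem}\label{lem:lp}
Suppose that $U$ has at most $L$ coordinates, $|v|\le\beta$ and
$\E[v\mid Z]=0$. Then $v\mu$ has a plan that changes only coordinates of $U$
and has cost at most
\[
CK\sqrt{L\ell}\;\E|v|+C\beta K^2\ell .
\]
\end{lem}

\begin{proof}
By duality on each fiber $\{Z=z\}$, it suffices to bound $\E[vf_Z(U)]$ for
$1$-Lipschitz functions $f_z$. Since $\E[v\mid Z]=0$, we may assume that
$\E f_z(U)=0$ for every $z$; in particular $|f_z|\le n$.

Let $\tau=3K\sqrt{L\ell}$ and $g_z=(|f_z|-\tau)_+$. Inequality (\ref{eq:fixed}),
applied to the law of $U$, gives $\E g_z(U)\le2ne^{-9\ell/2}\le1$. Each $g_z$ is
$1$-Lipschitz, so $\E g_Z(U)\le1+2K^2\ell$ by Lemma~\ref{lem:cut}. Finally,
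$\E[vf_Z(U)]\le\tau\E|v|+\beta\,\E g_Z(U)$.
\end{proof}

The proof of the theorem uses two standard martingale devices: initial
enlargement of the filtration \cite{Jeu}, and decomposition into atoms according
to quadratic variation \cite{Herz}.

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
Let $X$ have law $\mu$.

\emph{Step 1: symmetric increments.}
For $i=1,\dots,b$ in turn, order the possible values of $X_i$ given $X_1^{i-1}$
by the value of $\E[u\mid X_1^i]$, and generate $X_i$ as the quantile transform
of a fresh uniform variable. Reveal the first $m=\lceil2\ell\rceil$ binary
digits of that variable one by one, and then reveal $X_i$. The coordinates after
$b$ are generated with independent randomness.

Index the digits in order by $s$ and regard them as signs $\xi_s$. Let $i(s)$ be
the coordinate to which $s$ belongs, and let $\calH_s$ be the finite
$\sigma$-field generated by everything revealed \emph{before} $\xi_s$. Given an
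atom of $\calH_s$, the law of $X$ is a state with $X_1^{i(s)-1}$ constant.

When $\xi_s$ is revealed, the Doob martingale of $u$ moves by $\lambda_s\xi_s$,
where $\lambda_s$ is $\calH_s$-measurable. When $X_i$ is revealed, it moves by at
most $2^{1-m}$ in mean absolute value. Indeed, $\E[u\mid X_1^i]$ is monotone in
the uniform variable, so its oscillations on the $2^m$ dyadic cells sum to at
most $2$. Thus
\begin{equation}\label{eq:digits}
u(X)=\sum_s\lambda_s\xi_s+e,\qquad \E|e|\le1/n,\qquad
\sum_s\E\lambda_s^2\le1 .
\end{equation}

\emph{Step 2: telescoping over scales.}
Consider the dyadic intervals $I=(a,a+L]$ with $L=2^p$,
$0\le p\le\lceil\log_2n\rceil$, and $0\le a<b$ a multiple of $L$. Write $s\in I$
if $i(s)\in I$. The \emph{window} of $I$ is $(a,a+2L]$, and its \emph{future} is
$Z_I=X_{a+2L+1}^n$. For $s\in I$ put
\[
r_s^I=\lambda_s\E[\xi_s\mid\calH_s,Z_I],\qquad
m_s^I=\lambda_s\xi_s-r_s^I .
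\]
If $L=1$, let $v_s^I=m_s^I$. If $L\ge2$, let $I'$ be the half of $I$ containing
$i(s)$ and let
\[
v_s^I=m_s^I-m_s^{I'}=r_s^{I'}-r_s^I .
\]
The largest interval has an empty future, and $Z_I$ is always a function of
$Z_{I'}$. Therefore
\begin{equation}\label{eq:tele}
\lambda_s\xi_s=\sum_{I\ni s}v_s^I,\qquad \E[v_s^I\mid\calH_s,Z_I]=0 .
\end{equation}

Given $\calH_s$, the mean of $|\E[\xi_s\mid\calH_s,Z_I]|$ is the total variation
distance between the laws of $Z_I$ given $\xi_s=1$ and given $\xi_s=-1$. These
are mixtures of laws of $Z_I$ given words $yz$ with a common prefix $y$ of
length $i(s)-1$. Hence
\begin{equation}\label{eq:drift}
\E\big[|r_s^I|\bigm|\calH_s\big]\le|\lambda_s|\,\h_{i(s),a+2L+1}.
\end{equation}
For $i\in I$, the coefficient $\h_{i,a+2L+1}$ is at most the average of
$\h_{ik}$ over $k\in(a+L,a+2L]$. It follows that
\begin{equation}\label{eq:column}
\sum_{i\in I}\h_{i,a+2L+1}^{\,2}\le K^2/L .
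\end{equation}

\emph{Step 3: atoms.}
Fix $I$. Let $Q_I=\sum_{s\in I}\lambda_s^2$, and for $\eps\in2^{\mathbb Z}$ let
\[
G=\Big\{s\in I:\ \eps^2/4<\sum_{s'\in I,\ s'\le s}\lambda_{s'}^2\le\eps^2\Big\},
\qquad v=v_{I,\eps}=\sum_{s\in G}v_s^I .
\]
The event $\{s\in G\}$ lies in $\calH_s$, and $\sum_{s\in G}\lambda_s^2\le\eps^2$.
Let $p_{I,\eps}$ be the probability that $G\ne\emptyset$. On that event
$\eps^2<4Q_I$, so
\begin{equation}\label{eq:eps}
\sum_\eps\eps^2p_{I,\eps}\le6\,\E Q_I,\qquad
\sum_\eps\eps\,p_{I,\eps}\le4\,\E\sqrt{Q_I}\le4 .
\end{equation}
Partition $\{G\ne\emptyset\}$ into events $\omega$, each an atom of some
$\calH_s$ on which $s=\min G$. Let $p_\omega$ be the probability of $\omega$, and
let $\mu_\omega$ be the law of $X$ given $\omega$. This is a state with $X_1^a$
constant. Conditionally on $\omega$, we claim that
\begin{equation}\label{eq:atom}
\E[v\mid Z_I]=0,\qquad \E e^{tv}\le e^{9t^2\eps^2/2}\quad(t\in\mathbb R),\qquad
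\E|v|\le C\eps K\sqrt{\ell/L}.
\end{equation}

The first statement follows from (\ref{eq:tele}). For the second, let $I^*$ be
$I$ or one of its halves. The variables $\pred{s\in G}m_s^{I^*}$, $s\in I^*$, are
martingale differences once $Z_{I^*}$ is added to the filtration, and their
conditional ranges are at most $2|\lambda_s|\pred{s\in G}$. By Hoeffding's lemma
their sum has Laplace transform at most $e^{t^2\eps^2/2}$. As $v$ is a signed sum
of at most three such sums, H\"older's inequality gives the second statement.

For $L=1$, the third statement follows from the second. For $L\ge2$, write
$v_s^I=r_s^{I'}-r_s^I$ and apply (\ref{eq:drift}), the Cauchy--Schwarz inequality
and (\ref{eq:column}) to $I$ and to its halves, recalling that each coordinate
carries $m\le3\ell$ digits. This proves (\ref{eq:atom}).

By Jensen's inequality, the function $v_\omega(x)=\E[v\mid\omega,X=x]$ also
satisfies (\ref{eq:atom}) under $\mu_\omega$. Define
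\[
v'_\omega=v_\omega\pred{|v_\omega|\le12\eps\sqrt\ell},\qquad
\tilde v_\omega=v'_\omega-\E_{\mu_\omega}[v'_\omega\mid Z_I].
\]
Then $|\tilde v_\omega|\le24\eps\sqrt\ell$ and
$\E_{\mu_\omega}|\tilde v_\omega|\le2\E_{\mu_\omega}|v_\omega|$. The subgaussian
bound gives $\E_{\mu_\omega}|v_\omega-\tilde v_\omega|\le C\eps n^{-4}$. There
are at most $Cn$ intervals, so (\ref{eq:digits}), (\ref{eq:tele}) and
(\ref{eq:eps}) yield
\begin{equation}\label{eq:decomp}
u\mu=\sum_{I,\eps}\sum_\omega p_\omega\tilde v_\omega\mu_\omega+\kappa,
\qquad \sum_x|\kappa(x)|\le C/n .
\end{equation}
The sum is finite. The remainder $\kappa$ has mass zero and lives on the support
of $\mu$, and any plan for it costs at most $C$.

\emph{Step 4: the flows.}
By Lemma~\ref{lem:lp} and (\ref{eq:atom}), $\tilde v_\omega\mu_\omega$ has a plan
$J_\omega$ that changes only coordinates in the window of $I$ and costs at most
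$C\eps K^2\ell^{3/2}$. Let $J_{I,\eps}=\sum_\omega p_\omega J_\omega$ and
$F_k^{I,\eps}=\Lambda_k^{J_{I,\eps}}/\mu$. For fixed $I$ and $\eps$ the events
$\omega$ are disjoint, so $\sum_\omega p_\omega\mu_\omega\le\mu$. Therefore
\[
F_k^{I,\eps}\le24\eps\sqrt\ell,\qquad
\E_\mu\sum_kF_k^{I,\eps}=2\cost J_{I,\eps}\le C\eps\,p_{I,\eps}K^2\ell^{3/2}.
\]
Put $J_I=\sum_\eps J_{I,\eps}$ and $F_k^I=\sum_\eps F_k^{I,\eps}$. Summing a
geometric series,
\[
(F_k^I)^2\le2\sum_\eps F_k^{I,\eps}\sum_{\eps'\le\eps}F_k^{I,\eps'}
\le C\sqrt\ell\sum_\eps\eps F_k^{I,\eps}.
\]
Together with (\ref{eq:eps}), this gives
\begin{equation}\label{eq:JI}
\E_\mu\sum_k(F_k^I)^2\le CK^2\ell^2\,\E Q_I,\qquad
\cost J_I\le CK^2\ell^{3/2}.
\end{equation}

Let $J'$ be the sum of the $J_I$ with $a+2L\le b$. For a fixed length $L$, each
coordinate lies in at most two windows, and $\sum_I\E Q_I\le1$. So each length
contributes at most $CK\ell$ to the norm of $(\Lambda_k^{J'}/\mu)_k$ in
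$L^2(\mu;\mathbb R^n)$. There are at most $2\ell$ lengths, which proves the bound
for $J'$.

Let $J''$ be the sum of the remaining $J_I$ and a plan for $\kappa$. At most two
intervals of each length remain, so (\ref{eq:JI}) gives the bound for $J''$.
Finally, $\dv(J'+J'')=u\mu$ by (\ref{eq:decomp}).
\end{proof}

\section{Applications to concentration of measure}
Following Marton \cite{Mar96}, we obtain concentration from a coupling whose
disagreement probabilities are small given either endpoint.

\begin{thm}\label{thm:coupling}
For every $A\subset\X^n$ with $\P(A)>0$, there is a pair $(X,Y)$ such that $X$
has law $\P$, $Y\in A$ almost surely, and for both $W=X$ and $W=Y$,
\[
\E\sum_{k=1}^n\Pr(X_k\ne Y_k\mid W)^2\le
CK^2\ell^5\left(\ell+\log_2\frac1{\P(A)}\right).
\]
\end{thm}

We reach $A$ through a sequence of states. The first lemma converts a flow into
a coupling, by a discrete form of Moser's interpolation argument \cite{DM}.

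\begin{lem}\label{lem:step}
Let $\mu,u,b$ be as in Theorem~\ref{thm:flow}, with $X_1^a$ constant under $\mu$.
There are $X\sim\mu$, $X'\sim(1+u)\mu$ and nonnegative random vectors $N,M$ such
that $\pred{X_k\ne X'_k}\le N_k+M_k$, the vector $N$ vanishes outside $(a,b]$, and
for both $W=X$ and $W=X'$,
\[
\E\nrm{\E[N\mid W]}_2^2\le CK^2\ell^4,\qquad \E\sum_kM_k\le CK^2\ell^3 .
\]
\end{lem}

\begin{proof}
Put $\mu_t=(1+tu)\mu\ge(1-t)\mu$. Start a Markov chain $X(t)$, $0\le t<1$, from
$\mu$, with jumps from $x$ to $y$ of two types, at rates $J'(x,y)/\mu_t(x)$ and
$J''(x,y)/\mu_t(x)$. The forward equation shows that $X(t)\sim\mu_t$. The
expected number of jumps is finite, so the limit $X(1)$ exists and has law
$(1+u)\mu$. Take $X=X(0)$ and $X'=X(1)$.

Let $N_k$ and $M_k$ count the jumps of the two types that change coordinate $k$.
Then $\E\sum_kM_k=\cost J''$, and $N$ vanishes outside $(a,b]$. Let
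$\varphi\ge0$ be a vector-valued function of $W$. Apply the Markov property just
before each jump if $W=X$, and just after it if $W=X'$. In both cases,
\begin{align*}
\E\sum_kN_k\varphi_k
&\le\int_0^1\E\sum_k\varphi_k\frac{\Lambda_k^{J'}(X(t))}{\mu_t(X(t))}\,dt\\
&\le\big(\E\nrm{\varphi}_2^2\big)^{1/2}
\Big(\sum_{k,x}\frac{\Lambda_k^{J'}(x)^2}{\mu(x)}\Big)^{1/2}
\int_0^1\frac{dt}{\sqrt{1-t}} .
\end{align*}
Now take $\varphi=\E[N\mid W]$.
\end{proof}

\begin{cor}\label{cor:letter}
Any two laws $\P(\cdot\mid yz)$ and $\P(\cdot\mid yz')$ can be coupled at
expected Hamming distance at most $CK^2\ell^3$.
\end{cor}

\begin{proof}
Assume $z\ne z'$, and let $b$ be the length of $yz$. The average $\mu$ of the two
laws is a state, and each of them equals $(1+u)\mu$ for a function $u=\pm1$ of
$x_b$. Apply Lemma~\ref{lem:step} to each, with $a=b-1$, and glue the two
couplings. Coordinate $b$ contributes at most $1$, and the others are controlled
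by $M$.
\end{proof}

\begin{rem}
In particular, every martingale difference of a $1$-Lipschitz function is at most
$CK^2\ell^3$. The bound obtained directly from (\ref{eq:phipsi}) is a row sum of
$\Dn$, which can be unbounded even when $K$ is bounded, and in general is only
at most $K\sqrt n$.
\end{rem}

\begin{lem}\label{lem:split}
Let $\mu$ be a state, let $E$ be an event determined by $X_1^{b-1}$, and suppose
that $0<\mu(E)<c\le1$. Then $\mu$ is a finite convex combination of states $\mu'$
with $\mu'(E)\in\{0,c\}$ and with $d\mu'/d\mu$ a function of $x_1^{b-1}$.
\end{lem}

\begin{proof}
Write $\mu=\sum_z\rho(z)\P(\cdot\mid yz)$. Its time is at most $b-1$, since
$0<\mu(E)<1$. Suppose that some letters in the support of $\rho$ have
$\P(E\mid yz)\ge c$. Take all of their mass, together with a common fraction of
the mass of the other letters. By continuity, the fraction can be chosen so that
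the resulting state gives $E$ probability exactly $c$.

Whether or not such letters exist, what remains is a combination of measures
$\P(\cdot\mid yz)$ with $\P(E\mid yz)<c$. Repeat the construction for each of them
with $\P(E\mid yz)>0$. This ends by coordinate $b-1$, where the conditional
probability of $E$ is $0$ or $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coupling}]
A \emph{step} couples the current state to a mixture of states, and then selects
a component of the mixture according to its posterior probability given the new
configuration. Thus, given the states selected so far, the configuration has the
current state as its law. We start from $\P$ and group the steps into rounds.

\emph{One round.}
A round starts from $\mu=\P(\cdot\mid y)$, with $y\in\X^a$ and
$h=\mu(A)\in(0,1)$. Let $c=\min(1,2nh)$, and let $\sigma$ be the first $i>a$ with
$\P(A\mid X_1^i)\ge c$. On $A$ we have $\sigma\le n$, so
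$\mu(A\cap\{\sigma=b\})\ge h/n$ for some $b$. Let $E$ be the event that
$X_1^{b-1}$ has an extension of positive probability with $\sigma=b$. On $E$ we
have $\P(A\mid X_1^{b-1})<c$. Hence $h/n\le c\,\mu(E)$, and so
$\mu(E)\ge1/(2n^2)$.

As long as the current state $\mu'$ has $\mu'(E)<1$, apply Lemma~\ref{lem:split}
with target $\min(1,2\mu'(E))$. The components that attain the target have total
weight at least $1/2$. Their normalized mixture is therefore $(1+u)\mu'$ with
$|u|\le1$, and we move to it by Lemma~\ref{lem:step}. After at most $2\ell$ such
steps, the current state gives $E$ probability $1$.

Next, without moving the configuration, split the state into laws
$\P(\cdot\mid y'z)$ with $y'\in\X^{b-1}$. By the definition of $E$, there is a
letter $z^*$ with $\P(A\mid y'z^*)\ge c$. Move to $\P(\cdot\mid y'z^*)$ by
Corollary~\ref{cor:letter}. In this last step we set $N=0$ and let $M$ record the
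disagreements.

The round has at most $4\ell$ steps, and all its vectors $N$ vanish outside
$(a,b]$. The next round starts from a prefix of length $b$, so different rounds
have disjoint intervals. Each round multiplies the probability of $A$ by at least
$2n$ or raises it to $1$. After at most
\[
T=1+\ell^{-1}\log_2(1/\P(A))
\]
rounds, the configuration $Y$ lies in $A$.

\emph{Adding up the steps.}
Insert idle steps so that the number of steps is deterministic and at most
$4\ell T$. Let $X^t$ be the configuration before step $t$, let $\nu^t$ be the list
of states selected before that step, and let $N^t,M^t$ be the vectors of that
step. Define
\[
G^t=\E[N^t\mid X^t,\nu^t]\quad\text{if }W=X,\qquad
G^t=\E[N^t\mid X^{t+1},\nu^t]\quad\text{if }W=Y .
\]
The pairs $(X^t,\nu^t)$ form a Markov chain, and what happens after step $t$ is
independent of $N^t$ given $(X^{t+1},\nu^t)$. So
$\E[N^t\mid W]=\E[G^t\mid W]$ in both cases.

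The vector $G^t$ vanishes outside the interval of the current round, since $\nu^t$
determines that interval. Hence, on every trajectory, each coordinate is nonzero
in at most $4\ell$ of the $G^t$. By Jensen's inequality and Lemma~\ref{lem:step},
\[
\E\Big\Vert\E\Big[\sum_tN^t\Bigm|W\Big]\Big\Vert_2^2
\le4\ell\sum_t\E\nrm{G^t}_2^2\le CK^2\ell^6T .
\]
Put $\bar M_k=\min(1,\sum_tM_k^t)$. Since $\bar M_k^2\le\bar M_k$,
\[
\E\nrm{\E[\bar M\mid W]}_2^2\le\sum_{t,k}\E M_k^t\le CK^2\ell^4T .
\]
The theorem follows, because $\pred{X_k\ne Y_k}\le\sum_tN_k^t+\bar M_k$.
\end{proof}

\begin{cor}\label{cor:main}
Inequality (\ref{eq:main}) holds for every probability measure $\P$ on $\X^n$,
every nonempty $A\subset\X^n$ and every $t>0$. Consequently, suppose that for each
$x$ there is $w(x)\ge0$ with $\nrm{w(x)}_2\le1$ and
$f(x)-f(y)\le d_{w(x)}(x,y)$ for all $y$. Then any median $m_f$ of $f$ satisfies
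\[
\P\{|f-m_f|\ge t\}\le8\exp\left(-\frac{t^2}{C\nrm{\Dn}_2^2\log^6(2n)}\right).
\]
This applies, when $\X\subset[0,1]$, to every convex function on $[0,1]^n$ that is
$1$-Lipschitz in the Euclidean norm.
\end{cor}

\begin{proof}
Let $B=\{x:d_T(x,A)\ge t\}$, and assume $\pi=\P(A)\P(B)>0$. Take the couplings
$(X,Y^A)$ and $(X,Y^B)$ of Theorem~\ref{thm:coupling}, conditionally independent
given $X$. By the Cauchy--Schwarz inequality, $d_T(Y^B,A)$ is at most the
Euclidean norm of the vector with entries
\[
\Pr(Y_k^A\ne Y_k^B\mid Y^B)\le\Pr(X_k\ne Y_k^B\mid Y^B)
+\E\big[\Pr(X_k\ne Y_k^A\mid X)\bigm|Y^B\big].
\]
Squaring and taking expectations gives
$t^2\le CK^2\ell^5(2\ell+\log_2(1/\pi))$. Since $\pi\le1$,
\[
\pi\le\pi^{1/(2\ell)}\le2\cdot2^{-t^2/(2CK^2\ell^6)},
\]
which is (\ref{eq:main}).

For the second claim, note that $f(x)\ge r+t$ implies $d_T(x,\{f\le r\})\ge t$.
Apply (\ref{eq:main}) with $r=m_f$ and with $r=m_f-t$. For convex $f$, let $w(x)$
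be the coordinatewise absolute value of a subgradient of norm at most $1$.
\end{proof}

\begin{rem}
No smaller power of $K$ will do in (\ref{eq:main}). Let $X_i$ be the position of a
simple random walk at time $i$. Then $\h_{ij}\le(j-i)^{-1/2}$, so $K\le3\sqrt n$.
The events that the walk is positive, respectively negative, throughout $[n/2,n]$
have probabilities tending to $1/4$ by the arcsine law. Uniform weights show that
they are at convex distance at least $\sqrt n/2$.
\end{rem}

\section{Failure of concentration under slower mixing}
We now show that slightly slower decay than $1/k$ separates adaptive weights from
fixed ones.

\begin{thm}\label{thm:counter}
Let $\theta:\mathbb N\to(0,1]$ be nonincreasing, with
\begin{equation}\label{eq:series}
\sum_{h\ge1}\frac1{2^h\theta(2^h)}<\infty .
\end{equation}
For every $t\ge1$ there are $n$, a finite set $\X$ and a measure $\P$ on $\X^n$
with the following properties.
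\begin{enumerate}
\item[(i)] $\h_{ij}\le\theta(j-i)$ for all $i<j$.
\item[(ii)] There are sets $A,B$, each of probability at least $1/4$, such that
$d_T(x,A)\ge t$ for all $x\in B$.
\item[(iii)] For every fixed $w$, every $f$ that is $1$-Lipschitz for $d_w$ and
every $\tau>0$, we have
$\P\{|f-\E f|>\tau\}\le C\exp(-\tau^2/(C\nrm{w}_2^2))$.
\end{enumerate}
If $\theta(k)=k^{-\gamma}$ with $0<\gamma<1$, one may take
$n\le(2t)^{C(\gamma)}$.
\end{thm}

\begin{rem}
Condition (\ref{eq:series}) already holds when $\theta(k)$ is of order
$(\log k)^{1+\eps}/k$. Our starting point is a function computed along coalescing
paths, so that any given input is rarely read. This idea is due to Benjamini,
Schramm and Wilson \cite{BSW}, who were inspired by coupling from the past. We add
redundant checks, which make the inputs that are read expensive to alter. The
checks are masked at every scale so as to preserve mixing.
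\end{rem}

\begin{proof}
\emph{Parameters.}
Put $b_h=2^h\theta(2^h)$ and $s=\lceil2t^2\rceil$. Choose $h_0\ge1$ with
\[
\sum_{h\ge h_0+2}1/b_h\le\frac1{64s^2\log(2s)},
\]
and an even integer $q$ with $s\le q\,\theta(2^{h_0+1})\le2s$. Let
$T=\lceil q\log(2s)\rceil\le2q\log(2s)$. For an integer $h_1>h_0$, set
$n=qT2^{h_1+1}+s$ and
\[
R_h=\left\lfloor\frac{q2^h\theta(2^{h+2})}{2s}\right\rfloor\quad(h_0\le h<h_1),
\qquad R_{h_1}=2sT .
\]
For $h<h_1$ we have $qb_{h+2}/(16s)\le R_h\le2^h$, because $q\ge s$ and
$b_{h+2}\ge8$. Hence
\begin{equation}\label{eq:R}
T\sum_{h=h_0}^{h_1}1/R_h\le1/s .
\end{equation}
By (\ref{eq:series}) and monotonicity, $k\theta(k)\to\infty$. So we may take $h_1$
large enough that
\begin{equation}\label{eq:h1}
n\theta(n)\ge8s^2T^2,\qquad 2^{h_1}\ge s^3R_{h_1}^2 .
\end{equation}
When $\theta(k)=k^{-\gamma}$, the numbers $2^{h_0},q,T,2^{h_1},n$ can all be
taken polynomial in $s$.

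\emph{The process.}
Split the first $n-s$ positions into consecutive \emph{layers} $1,\dots,T$, and
each layer into $q$ \emph{cells} of length $2^{h_1+1}$. A position is written
$(p,v,o)$, where $p$ is the layer, $v\in\mathbb Z_q$ is the cell and
$0\le o<2^{h_1+1}$ is the offset. Let $O_h=[2^h,2^{h+1})\cap\mathbb Z$ for
$h_0\le h\le h_1$.

Position $(p,v,0)$ holds a \emph{pointer} $g_p(v)\in\mathbb Z_q$. Every other
position $(p,v,o)$ holds an array of \emph{masks}
$\zeta_{p,v,o}(r,p',c)\in\mathbb Z_q$, indexed by $r\le s$, $p'\le T$ and
$c\in\prod_hO_h$. All pointers and masks are independent and uniform.

For each $r\le s$, draw an independent \emph{seed}. It consists of a uniform cell
$v_T^r$ and independent uniform subsets $H_h^r\subset O_h$ of size $R_h$. Follow
the pointers from right to left, setting $v_{p-1}^r=g_p(v_p^r)$ for
$p=T,\dots,1$. For $p\le T$ and $c\in\prod_hH_h^r$, define the \emph{check}
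\begin{equation}\label{eq:check}
\chi^r(p,c)=g_p(v_p^r)+\sum_{p'\ge p}\ \sum_{h=h_0}^{h_1}
\zeta_{p',v_{p'}^r,c_h}(r,p,c)\ \in\mathbb Z_q .
\end{equation}
Each mask occurs in at most one check. The symbol $Z_r$ consists of the $r$th seed
and all its checks, and $Z_1,\dots,Z_s$ fill the last $s$ positions. Let $\X$ be a
finite set containing all the symbols used.

\emph{Proof of (i).}
The $Z_r$ are independent given the first $n-s$ coordinates, so $\h_{ij}=0$ for
$i>n-s$. Now let $i=(p,v,o)$. Fix $X_1^{i-1}$ and compare two values of $X_i$,
using the same seeds and the same later pointers and masks.

The cell $v_p^r$ depends only on $v_T^r$ and on pointers in later layers. It is
uniform and independent of the sets $H_h^r$. The symbol $Z_r$ can change only if
$v_p^r=v$ and $o\in\{0\}\cup\bigcup_hH_h^r$. So for all $j>i$,
\[
\h_{ij}\le
\begin{cases}
s/q\le\theta(2^{h_0+1})&\text{if }o=0,\\
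sR_h/(q2^h)\le\theta(2^{h+2})&\text{if }o\in O_h,\ h<h_1,\\
sR_{h_1}/(q2^{h_1})\le8s^2T^2/n\le\theta(n)&\text{if }o\in O_{h_1},
\end{cases}
\]
and $\h_{ij}=0$ for all other offsets. The third line uses $n\le4qT2^{h_1}$ and
(\ref{eq:h1}).

Put $h'=h_0$ in the first case and $h'=h+1$ in the second. It remains to show that
$\h_{ij}=0$ when $j-i\ge2^{h'+1}$. For such $j$, the positions $(p,v,o')$ with
$o'\in O_{h'}$ lie strictly between $i$ and $j$. Condition on the seeds and on all
the other pointers and masks after $i$.

A check $\chi^r(p'',c)$ with $p''>p$ or $v_p^r\ne v$ involves neither $X_i$ nor
these positions. Every other check contains the mask
$\zeta_{p,v,c_{h'}}(r,p'',c)$, which is still uniform and occurs nowhere else.
These other checks are therefore independent and uniform, whatever the value of
$X_i$. Hence the law of $X_j^n$ does not depend on $X_i$.

\emph{Proof of (ii).}
Let $A$ be the set of points in the support of $\P$ for which all the endpoints
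$v_0^1,\dots,v_0^s$ lie in $\{0,\dots,q/2-1\}$. Define $B$ likewise, using the
other half of $\mathbb Z_q$. Two distinct paths merge with probability $1/q$ in
each layer, so all endpoints agree with probability at least
$1-s(1-1/q)^T\ge1/2$. By symmetry, $\P(A),\P(B)\ge1/4$.

Fix $x\in B$. Let $w^r$ give weight $1/R_h$ to each position $(p,v_p^r,o)$ with
$p\le T$ and $o\in H_h^r$, where the paths and seeds are those of $x$. By
(\ref{eq:R}), $\nrm{w^r}_2^2\le1/s$. We claim that if $x'\in A$ has the same symbol
$Z_r$ as $x$, then $d_{w^r}(x,x')\ge1$.

The $r$th paths of $x$ and $x'$ start in the same cell and have different
endpoints. Let $p$ be the largest layer in which they read different pointers.
They visit the same cells in all layers $p'\ge p$, and their checks agree. So by
(\ref{eq:check}), for every $c\in\prod_hH_h^r$, the words $x,x'$ differ at some
position $(p',v_{p'}^r,c_h)$. It follows that for some $h$, every $o\in H_h^r$
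carries a disagreement in one of the visited cells. Otherwise we could choose a
disagreement-free $c_h$ for each $h$. This proves the claim.

Let $e_k$ be the $k$th unit vector and put
$w=s^{-1}\sum_r(w^r+e_{n-s+r})$. By the claim, $d_w(x,x')\ge1$ for every $x'\in A$.
Also $\nrm{w}_2^2\le2/s\le t^{-2}$. Thus $d_T(x,A)\ge t$.

\emph{Proof of (iii).}
Define $X^0$ like $X$, but with independent uniform values in place of the checks.
Its coordinates are independent. Now reset each mask
$\zeta_{T,v_T^r,c_{h_1}}(r,p,c)$ that occurs in a check so that (\ref{eq:check})
holds. The resulting word $X$ has law $\P$, and it differs from $X^0$ only on
\[
D=\{(T,v_T^r,o):\ r\le s,\ o\in H_{h_1}^r\}.
\]
Condition on the cells $v_T^r$. Then $D$ lies in a fixed set $D_0$ of at most
$s2^{h_1}$ positions. With $\rho=sR_{h_1}2^{-h_1}\le1$, a union bound gives
$\Pr(F\subset D)\le\rho^{|F|}$ for every $F\subset D_0$. Write
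$w(D)=\sum_{k\in D}w_k$. For $\lambda\ge0$, expanding the product
$\prod_{k\in D}(1+(e^{\lambda w_k}-1))$ and using Hoeffding's lemma, we get
\[
\E e^{\lambda w(D)}\le\prod_{k\in D_0}\big(1+\rho(e^{\lambda w_k}-1)\big)
\le\exp\big(\lambda\nrm{w}_2+\lambda^2\nrm{w}_2^2/8\big).
\]
Here we also used $\rho\sqrt{|D_0|}\le1$, which follows from (\ref{eq:h1}). Since
$|f(X)-f(X^0)|\le w(D)$, and $f(X^0)$ satisfies (\ref{eq:fixed}) with $\Dn$ equal
to the identity, (iii) follows.
\end{proof}

\end{document}
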